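# On sequential information pooling and the exact order of the cost of adaptation over Besov bodies

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much information must be pooled to adapt over Besov bodies $B^\alpha_{p,q}(M)$, with $\alpha>0$ and $s=\alpha+\frac12-\frac1p>0$, in the Gaussian sequence model under squared error. Each coordinate is estimated from its own observation and $h$ linear functionals of the data, which may be chosen sequentially. For every $h\ge1$ we find, up to constants, the smallest maximum risk over a body among such rules that are rate-optimal over a smoother body. Adaptation is possible if and only if $h$ is at least of a critical order. This order is $\log n$ when $\alpha>2/p-1$, is $(\log n)^{\alpha/s-1}$ when $\alpha<2/p-1$, and is $\log n\,(\log\log n)^{(\alpha+1/2-1/q)_+/s}$ on the boundary. For $p<2$ it is strictly smaller than the order needed by rules that use only individual observations or only prespecified functionals.

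## 1. Introduction

Under global squared error, the minimax rate can be attained without knowledge of the smoothness. Many wavelet procedures achieve this by consulting a whole resolution level before estimating any one coefficient; see Johnstone and Silverman [14], Zhang [18] and Cai and Zhou [8]. It is natural to ask how much of this information is needed.

Cai [6] gave a general lower bound. Suppose that each coordinate of an estimator depends on a fixed set of at most $h_n=o((\log n)^{2\alpha/(1+2\alpha)})$ observations, and that the estimator improves on the minimax rate by a power of $n$ at one point. Theorem 3 of [6] says that its maximum risk over $B^\alpha_{p,q}(M)$ then exceeds the minimax risk by a factor of order at least

$$h_n^{-1}(\log n)^{2\alpha/(1+2\alpha)}.\tag{1}$$

In the other direction, the BlockJS estimator [4] adapts for $p\ge2$ with blocks of length $\log n$. The effect of the block length within the class of block thresholding rules was determined in [5]. A survey is given in [7].

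These results leave a gap between $(\log n)^{2\alpha/(1+2\alpha)}$ and $\log n$ for each fixed $\alpha$, and they do not settle the case $p<2$. They also do not cover a rule that uses the data to decide where to look next, or one that uses averages of many observations. In the white noise model a kernel average is, like an empirical wavelet coefficient, one linear functional of the data. Yet it may involve infinitely many coefficients.

In this paper pooling is measured by the number of linear functionals used, and sequential choice is allowed. For this larger class we replace (1) by a larger factor, and show that the new factor has the right order for every budget and every Besov body. There is a transition at $\alpha=2/p-1$. Above it $\log n$ functionals are necessary and sufficient, even when $p<2$. Below it a higher power of $\log n$ is required. At the transition the answer depends on $q$: it is $\log n\log\log n$ for $B^1_{1,1}$ and $\log n(\log\log n)^3$ for $B^1_{1,\infty}$.

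The lower bound follows the superefficiency approach of Lepski [16], Brown and Low [3] and Cai [6]. Its main new ingredient is a dimension-free bound on the information that sequential queries can collect. That bound starts from a coordinatewise divergence calculation of Arias-Castro, Candès and Davenport [2]. The upper bound uses random grouping and bisection, as in adaptive sparse recovery [9,13,15], together with early abandonment of unpromising coordinates, as in [12]. Choosing a threshold from the frequency of large observations is an idea familiar from [1].

Section 2 defines the class of rules. Section 3 gives the lower bound, and Section 4 gives an estimator that attains it. Section 5 contains concluding remarks, and all proofs are in Section 6.

## 2. Notation and definitions

We observe

$$y_{j,i}=\theta_{j,i}+n^{-1/2}z_{j,i},\qquad j\ge1,\quad 1\le i\le2^j,$$

where the $z_{j,i}$ are independent $N(0,1)$. The risk is $R(\delta,\theta)=E_\theta\|\delta-\theta\|_2^2$. When the level is clear or irrelevant we use the single index $i$.

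Let $\alpha,M>0$ and $0<p,q\le\infty$, and assume always that $s=\alpha+\frac12-\frac1p>0$. The Besov body is

$$B^\alpha_{p,q}(M)=\{\theta:|\theta|_{b^\alpha_{p,q}}\le M\},\qquad |\theta|_{b^\alpha_{p,q}}=\big\|(2^{js}\|\theta_{j\cdot}\|_p)_{j\ge1}\big\|_q .$$

Its minimax risk has order $n^{-2\alpha/(1+2\alpha)}$ [11]. An estimator whose maximum risk has this order is *rate-optimal*.

**Definition.** For an integer $h\ge1$, the class $\mathcal E_h$ consists of the estimators $\delta$ of the following form. Each $\delta_i$ is a measurable function of $y_i$, a random seed $U$ independent of $y$, and the answers to at most $h$ queries

$$\langle v_{i,1},y\rangle,\dots,\langle v_{i,h},y\rangle .$$

The vector $v_{i,t}\in\ell^2$ is a measurable function of $y_i$, $U$ and the first $t-1$ answers. An inner product is the limit of its partial sums, and is set to zero if there is no limit.

A rule in which each coordinate depends on at most $h$ observations belongs to $\mathcal E_h$. Some restriction such as linearity is necessary, since otherwise $\delta_i$ itself could serve as the single query.

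Let $n\ge16$ and put

$$L=\log n,\qquad \gamma=\frac\alpha s,\qquad \kappa=\frac{2s}{1+2\alpha},\qquad \nu=\frac{(\alpha+\frac12-\frac1q)_+}{s}.$$

Note that $\gamma>1$ exactly when $p<2$, and $\gamma>2$ exactly when $\alpha<2/p-1$. Define

$$\Lambda_n(h)=1+\Big(\frac Lh\Big)^{\gamma}+\frac{H_n}{h},\qquad H_n=\begin{cases}L^{\gamma-1},&\gamma\ne2,\\ L(\log L)^{\nu},&\gamma=2.\end{cases}\tag{2}$$

Constants $c,C$, and those implied by $\lesssim$ and $\asymp$, never depend on $n$ or $h$.

## 3. Sequential pooling and adaptability

### 3.1. A lower bound on the cost of adaptation

**Theorem 1.** *Let $h_n\ge1$ be any sequence of integers, let $\delta\in\mathcal E_{h_n}$, and let $|\theta^\dagger|_{b^\alpha_{p,q}}<M$. If $\limsup_n n^rR(\delta,\theta^\dagger)<\infty$ for some $r>2\alpha/(1+2\alpha)$, then*

$$\liminf_{n\to\infty}\ \frac{n^{2\alpha/(1+2\alpha)}}{\Lambda_n(h_n)^{\kappa}}\sup_{\theta\in B^\alpha_{p,q}(M)}R(\delta,\theta)>0.$$

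A rule that is rate-optimal over a smoother body satisfies the hypothesis with $\theta^\dagger=0$. The middle term of (2) alone gives the factor $(L/h_n)^{2\alpha/(1+2\alpha)}$. This is the factor that appears for block thresholding in [5], and it exceeds (1) by $h_n^{1/(1+2\alpha)}$.

**Remark 1.** The statement in [6] allows $\theta^\dagger$ on the boundary of the body, but some restriction is needed there too. Take $p=q=2$ and $\alpha<1/2$, and let the only nonzero coordinate of $\theta^\dagger$ be $\theta^\dagger_{1,1}=b=2^{-\alpha}M$. Every $\theta$ in the body has $\|\theta\|_2\le b$, so $\|\theta-\theta^\dagger\|_2^2\le2b(b-\theta_{1,1})$. Report $\theta^\dagger$ if $|y_{1,1}-b|\le L/\sqrt n$, and use a rate-optimal projection estimator otherwise. This rule uses two observations per coordinate and has risk $O(1/n)$ at $\theta^\dagger$. It is still rate-optimal, because the additional risk is $O(L/\sqrt n)$.

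For comparison, we record what happens if either sequential choice or the use of linear combinations is withdrawn.

**Proposition 1.** *In Theorem 1, suppose in addition that the queries do not depend on earlier answers, or that every query is a single coordinate. Then the conclusion holds with $\Lambda_n(h_n)+L^\gamma/h_n$ in place of $\Lambda_n(h_n)$.*

### 3.2. Reasons for the transition

This subsection is heuristic and is not used in the proofs. A rule that is polynomially superefficient at zero must keep most $\delta_i$ near zero until it has collected a log-likelihood ratio of order $L$ against $\theta=0$.

Suppose that a fraction $\varepsilon$ of the coordinates in a level have size $\tau/\sqrt n$, where $1\le\tau^2\le L$. At the highest level where the body permits this, ignoring the signal costs $(\varepsilon\tau^{2\gamma})^\kappa$ times the minimax risk. So signals with $\varepsilon\gg\tau^{-2\gamma}$ have to be detected.

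A prespecified query yields information of order $\varepsilon\tau^2$. A sequential rule can add up $\tau^2$ observations without hiding a large one in the noise, and can then locate it by bisection. Each located coordinate yields information $\tau^2$, so the yield per query is about $\varepsilon\tau^4$. The required budget is therefore about $L\tau^{2\gamma-4}$.

For $\gamma<2$ the hardest amplitude is $\tau=1$, and for $\gamma>2$ it is $\tau^2=L$. At $\gamma=2$, of order $\log L$ different amplitudes are equally hard. They can be placed at different levels, and their costs add.

## 4. The lower bound is attained

### 4.1. The estimator

In this construction, and in all proofs, $y$, $\theta$ and $\delta$ are multiplied by $\sqrt n$, so that the noise has unit variance. The theorems are stated on the original scale.

Let $K\ge0$ be the largest integer with $4^K\le\min(h/3,L)$, and let $K=0$ if there is none. For $0\le k\le K$ define

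$$w_k=4^{K-k},\qquad t_k^2=200L/w_k .$$

For $k<K$ define

$$x_k=\min\{\lfloor h/(3w_k)\rfloor,\,2^{k^2}\},\qquad d_k=\min\{k^2,\lfloor\log_2t_k^2\rfloor\},\qquad b_k=2^{d_k}.$$

Put $\eta_l=\frac1{32}(l+1)^{-2}$ for $l\ge0$.

A *trial at scale $k$* on level $j$ runs as follows. Draw indices $I_1,I_2,\dots$ independently and uniformly from the level. Cut the positive integers into consecutive intervals of length $b_k$. Regard each as the root, of depth zero, of the binary tree of its dyadic subintervals. Explore the trees from left to right and depth first, taking left children first.

- At an interval $G$ of depth $l<d_k$, query $S_G=\sum_{u\in G}g_{G,u}y_{j,I_u}$, where the weights are independent $N(0,1)$. Explore the two children of $G$ if and only if $|S_G|\ge\eta_lt_k$.
- At a singleton $\{u\}$, query $y_{j,I_u}$. If $|y_{j,I_u}|\ge t_k$, the trial stops and *succeeds*.

The trial fails if it has not succeeded after $x_k$ queries. Different trials use independent randomization.

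For $j\le J=\lceil\log_2n\rceil$, choose a threshold $\hat t_j$ in three steps.

1. Run $\sqrt{w_k}$ pilot trials at each scale $k<K$. Let $\hat k$ be the smallest scale at which at least half succeed.
2. If $\hat k$ exists, run $w_{\hat k}$ confirmation trials at that scale. If at least a quarter succeed, set $\hat t_j=t_{\hat k}$.
3. In all other cases set $\hat t_j=t_K$.

For $j>J$ put $\hat t_j^{\,2}=200j$. The estimator is

$$\delta^*_{j,i}=y_{j,i}\,1\{|y_{j,i}|\ge\hat t_j\}.$$

Steps 1 and 2 each use at most $h/3$ queries, so $\delta^*\in\mathcal E_h$. The construction depends only on $n$ and $h$.

### 4.2. Adaptability

**Theorem 2.** *For every Besov body there is a constant $C$ such that, for all $n\ge16$ and $h\ge1$,*

$$\sup_{\theta\in B^\alpha_{p,q}(M)}R(\delta^*,\theta)\le Cn^{-2\alpha/(1+2\alpha)}\Lambda_n(h)^\kappa .$$

*Moreover $R(\delta^*,0)\le CL^4/n$.*

Thus one estimator attains the bound of Theorem 1 over all bodies simultaneously. The two-body adaptation problem of [6] has the following solution in $\mathcal E_h$.

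**Corollary 1.** *Let $B=B^\alpha_{p,q}(M)$ and $B'=B^{\alpha'}_{p',q'}(M')$ with $\alpha'>\alpha$. Among rules in $\mathcal E_{h_n}$ that are rate-optimal over $B'$, the best order of the maximum risk over $B$ is $n^{-2\alpha/(1+2\alpha)}\Lambda_n(h_n)^\kappa$. In particular, some rule in $\mathcal E_{h_n}$ is rate-optimal over both bodies if and only if $\liminf_n h_n/h_n^*>0$, where*

$$h_n^*=\begin{cases}\log n,&\alpha>2/p-1,\\ \log n\,(\log\log n)^{\nu},&\alpha=2/p-1,\\ (\log n)^{\alpha/s-1},&\alpha<2/p-1.\end{cases}$$

For every $p<2$ we have $h_n^*=o(L^\gamma)$. By Proposition 1, attaining $h_n^*$ then requires both sequential choice and linear combinations.

**Remark 2.** External randomization is not needed. It is used only when $K\ge1$, and then a spare query is available. The fractional part of the rescaled observation $y_{J+1,1}$ is independent of levels $1,\dots,J$ and has density at most $2$ on $[0,1]$, whatever its mean. Using it in place of a uniform seed at most doubles the risk.

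## 5. Concluding remarks

Logarithmic pooling is necessary as soon as two different smoothness values are involved, even when arbitrary linear functionals may be chosen sequentially. With $h=\lceil\log n\rceil$, the estimator $\delta^*$ is rate-optimal over every body with $\alpha>2/p-1$.

No fixed power of $\log n$ suffices for the whole Besov scale, because $\alpha/s$ is unbounded. Any budget with $\log h_n/\log\log n\to\infty$ does suffice. All these results concern orders of magnitude, and the constants in the construction were chosen for ease of proof.

## 6. Proofs

We work with unit noise and write $\bar M=M\sqrt n$ and $\omega=2/(1+2\alpha)$. The minimax risk then has order $\bar M^\omega$. We shall use the relations

$$\frac1\omega=s+\frac1p,\qquad \kappa=s\omega=1-\frac\omega p,\qquad 2-\omega=2\alpha\omega=2\gamma\kappa,\qquad\omega<\min(p,2).$$

### 6.1. Proof of Theorem 1 and Proposition 1

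#### 6.1.1. An information inequality for sequential queries

We use the following theorem of Rudelson and Vershynin [17]. If a random vector in $\mathbb R^N$ has independent coordinates with densities bounded by $A$, then its orthogonal projection onto any fixed $h$-dimensional subspace has density bounded by $(CA)^h$, where $C$ is an absolute constant.

**Lemma 1.** *Let $y=\theta+z\in\mathbb R^N$, where $z$ is standard normal and independent of $\theta$. Make $h\le N$ linear queries, each determined by the earlier answers. Let $Q_0$ be the law of the answers when $\theta=0$, and $Q$ their law under a prior with independent coordinates.*

*(a) If each $\theta_i$ is the sum of two independent uniform variables on $[-\tau,\tau]$, with $\tau\ge1$, then $\mathrm{KL}(Q\|Q_0)\le Ch\tau^2$.*

*(b) If $\theta_i=\pm\tau_i$ with probability $\varepsilon_i/2$ each and $\theta_i=0$ otherwise, with $\tau_i\ge1$ and $0<\varepsilon_i\le1/2$, then $\mathrm{KL}(Q\|Q_0)\le11h\max_i\varepsilon_i\tau_i^4$.*

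*Proof.* Orthonormalize the queries, replacing any redundant query by a new orthogonal direction. The original answers are functions of the new ones, so it suffices to treat orthonormal $v_1,\dots,v_h$. Given $\theta$, the answer vector $\xi$ then has density

$$\prod_{t=1}^h\varphi\big(\xi_t-\langle v_t(\xi_1,\dots,\xi_{t-1}),\theta\rangle\big),\tag{3}$$

where $\varphi$ is the standard normal density.

(a) Fix $\xi\ne0$, and let $\Gamma$ be the matrix whose rows are the queries determined by this $\xi$. By (3), the density $f$ of $Q$ at $\xi$ equals the density of $\Gamma y$ at $\xi$, computed with $\Gamma$ held fixed.

In law $y=y'+y''$, where $y'$ and $y''$ are independent copies of a vector whose coordinates are independent sums of a uniform variable on $[-\tau,\tau]$ and an $N(0,1/2)$ variable. The continuous density $g$ of $\Gamma y'$ is at most $(C/\tau)^h$ by [17]. The projection of $y'$ on any unit vector is sub-Gaussian with variance proxy $\tau^2+1/2\le3\tau^2/2$. For every $x$, one of $x$ and $\xi-x$ has component at least $\|\xi\|/2$ in the direction of $\xi$. Hence

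$$f(\xi)=\int g(x)g(\xi-x)\,dx\le2(C/\tau)^h\exp\{-\|\xi\|^2/(12\tau^2)\}.$$

This bound does not involve $\Gamma$. Integrating gives $E_Q\exp\{\|\xi\|^2/(24\tau^2)\}\le C^h$, so $E_Q\|\xi\|^2\le Ch\tau^2$ by Jensen's inequality. Therefore

$$\mathrm{KL}(Q\|Q_0)=E_Q\log f+\tfrac h2\log(2\pi)+\tfrac12E_Q\|\xi\|^2\le Ch\tau^2 .$$

(b) Put $a=\max_i\varepsilon_i\tau_i^4$, $\Pi=\sum_tv_tv_t^{\mathsf T}$ and $D=E\|\Pi\theta\|^2<\infty$. By convexity and (3),

$$\mathrm{KL}(Q\|Q_0)\le D/2.\tag{4}$$

Let $\mu_{i,0}$ and $\mu_{i,\pm}$ be the joint laws of $((\theta_l)_{l\ne i},\xi)$ given $\theta_i=0$ and $\theta_i=\pm\tau_i$. Write $E_{i,0}$ and $E_{i,\pm}$ for the expectations, and put $m_i=E_{i,0}\Pi_{ii}$. Since $\operatorname{tr}\Pi=h$ and $P(\theta_i=0)\ge1/2$, we have $\sum_im_i\le2h$.

Let $d_H$ be the $L^2$ distance between square roots of densities. Computing the divergence from (3), as in [2], gives

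$$d_H^2(\mu_{i,0},\mu_{i,\pm})\le\mathrm{KL}(\mu_{i,0}\|\mu_{i,\pm})=\tau_i^2m_i/2.\tag{5}$$

Because $0\le\Pi_{ii}\le1$, the triangle inequality in $L^2$ yields

$$(E_{i,\pm}\Pi_{ii})^{1/2}\le m_i^{1/2}+d_H(\mu_{i,0},\mu_{i,\pm}).$$

Thus $E_{i,\pm}\Pi_{ii}\le3\tau_i^2m_i$, and

$$D_0:=E\sum_i\theta_i^2\Pi_{ii}\le6ah.$$

Next let $W_i=\sum_{l\ne i}\Pi_{il}\theta_l$, which is a function of $((\theta_l)_{l\ne i},\xi)$. The Cauchy–Schwarz inequality and (5) give

$$\begin{aligned}|E_{i,+}W_i-E_{i,-}W_i|&\le d_H(\mu_{i,+},\mu_{i,-})\big\{(E_{i,+}W_i^2)^{1/2}+(E_{i,-}W_i^2)^{1/2}\big\}\\&\le2\tau_i(2m_i)^{1/2}\,(EW_i^2/\varepsilon_i)^{1/2}.\end{aligned}$$

Also $W_i=(\Pi\theta)_i-\Pi_{ii}\theta_i$, so $\sum_iEW_i^2\le2(D+D_0)$. Since $\|\Pi\theta\|^2=\theta^{\mathsf T}\Pi\theta$, it follows that

$$D-D_0=\sum_i\frac{\varepsilon_i\tau_i}2(E_{i,+}W_i-E_{i,-}W_i)\le\sum_i(2am_iEW_i^2)^{1/2}\le\{8ah(D+D_0)\}^{1/2}.$$

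Together with $D_0\le6ah$, this implies $D\le21ah$. Now apply (4). ∎

#### 6.1.2. Proof of Theorem 1

The function $|\cdot|_{b^\alpha_{p,q}}^{\min(1,p,q)}$ is subadditive, so the body contains a smaller body centred at $\theta^\dagger$. Translation preserves $\mathcal E_h$. After decreasing $M$ we may therefore take $\theta^\dagger=0$. Write $h=h_n$, and let $B$ be the rescaled body.

It suffices to prove the bound for each of the three terms of (2). The minimax lower bound covers the first term, and any other term whenever it is bounded by a fixed constant. So we may assume $h\le L+H_n$. Every level used below then satisfies $2^j=n^{\omega/2+o(1)}$.

*A reduction.* With $\beta=r-\alpha\omega>0$, the hypothesis reads $\sum_iE_0\delta_i^2\le Cn^{\omega/2-\beta}$. Call $i$ *good* if $P_0(|\delta_i|\ge1/2)\le n^{-\beta/2}$. At most $Cn^{\omega/2-\beta/2}$ indices are not good. For large $n$, at least half of each level used below is therefore good.

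Consider a prior of a type in Lemma 1 on a finite union $S$ of such levels, with all other coordinates zero. Suppose that:

(i) the bound of Lemma 1 is at most $\beta L/16$, and $\theta_i^2\le\beta L/8$ for all $i$;

(ii) $P(\theta\notin B\mid\theta_i)\le1/4$ for all $i\in S$.

Fix a good $i\in S$ and condition on $\theta_i=x$, where $|x|\ge1$. Reveal to the rule $U$, $y_i$ and all observations outside $S$. These are independent of the coordinates in $S\setminus\{i\}$, and their law has divergence $x^2/2$ from their law under $\theta=0$. Given them, the queries for $\delta_i$ amount to $h$ sequential queries on $S\setminus\{i\}$. By the chain rule, Lemma 1 and (i), the total divergence is at most $\beta L/8$.

For any event $A$ we have $P(A)\log(1/P_0(A))\le\mathrm{KL}(P\|P_0)+\log2$. Hence $P(|\delta_i|\ge1/2\mid\theta_i=x)\le1/2$ for large $n$. By (ii), with conditional probability at least $1/4$ we have both $\theta\in B$ and $|\delta_i-x|\ge|x|/2$. Summing over $i$ gives

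$$\sup_{\theta\in B}E_\theta\|\delta-\theta\|^2\ge\frac1{16}\sum_{i\in S\text{ good}}E\big[\theta_i^2\,1\{|\theta_i|\ge1\}\big].\tag{6}$$

Below, $c>0$ is a constant small enough that (i) holds.

*The second term.* Let $\tau^2=cL/h$. If $\tau<1$, the term is bounded. Otherwise put the prior of Lemma 1(a) on the largest level $j$ with $2\tau2^{j/\omega}\le\bar M$. This prior is supported in $B$, and $P(|\theta_i|\ge\tau)=1/4$. So (6) is at least of order

$$2^j\tau^2\asymp\bar M^\omega\tau^{2-\omega}\asymp\bar M^\omega(L/h)^{\gamma\kappa}.$$

*The third term.* If $\gamma<2$, then $H_n/h\le1+(L/h)^\gamma$ and nothing remains to be proved. Let $\gamma\ge2$, so that $p<2$, and put $a=cL/h$.

Choose $\ell\lesssim\log L$ amplitudes with $L^{2/3}\le\tau_m^2\le cL$. Set $\varepsilon_m=a/\tau_m^4$, which is at most $1/2$ for large $n$. Let $j_m$ be the largest integer with

$$(2\varepsilon_m)^{1/p}\tau_m2^{j_m/\omega}\le\bar M\ell^{-1/q}.\tag{7}$$

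Provided these levels are distinct, put the prior of Lemma 1(b) on them, with parameters $(\varepsilon_m,\tau_m)$ on level $j_m$.

By (7), $\theta\in B$ if each level $j_m$ has at most $2\varepsilon_m2^{j_m}$ nonzero coordinates. Since $\varepsilon_m2^{j_m}=n^{\omega/2+o(1)}$, Chebyshev's inequality gives (ii). The contribution of level $j_m$ to (6) has order

$$2^{j_m}\varepsilon_m\tau_m^2\asymp\bar M^\omega\ell^{-\omega/q}(\varepsilon_m\tau_m^{2\gamma})^\kappa.\tag{8}$$

Taking $\ell=1$ and $\tau_1^2=cL$ gives $\bar M^\omega(L^{\gamma-1}/h)^\kappa$. This proves the claim unless $\gamma=2$ and $\nu>0$.

In that remaining case take $\tau_m=A^{-m}\sqrt{cL}$ for $1\le m\le\ell\asymp\log L$, where $A$ is a constant with $A^{(4/p-1)\omega}\ge2$. The levels defined by (7) are then distinct. Summing (8) gives $\bar M^\omega\ell^{1-\omega/q}a^\kappa$. Since $1-\omega/q=\kappa\nu$, this has order $\bar M^\omega(H_n/h)^\kappa$. ∎

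#### 6.1.3. Proof of Proposition 1

We may assume $h\le L^\gamma$. Use the three-point prior on the single level given by (7), with $\ell=1$, $\tau^2=cL$ and $\varepsilon=1/(2h)$. Condition on the information revealed in the reduction above.

If the queries do not depend on earlier answers, then $\Pi$ is fixed and $D=h\varepsilon\tau^2$. If they are single coordinates, replace redundant queries by new coordinates. The mean of each newly read coordinate is independent of the past, so again $D=h\varepsilon\tau^2$.

Thus (4) bounds the divergence by $cL/4$ and can replace Lemma 1 in condition (i). Now (6) and (8) give a lower bound of order $\bar M^\omega(L^\gamma/h)^\kappa$. ∎

### 6.2. Proof of Theorem 2

For all $t\ge0$ and $y=\theta+z$,

$$(y1\{|y|\ge t\}-\theta)^2\le4\min(\theta^2,t^2)+4z^21\{|z|\ge t/2\}.\tag{9}$$

Indeed, if $|y|\ge t$ the error is $z^2$, and $|z|<t/2$ implies $|z|\le\min(|\theta|,t)$. If $|y|<t$ the error is $\theta^2$, and $|\theta|>2t$ implies $|z|\ge|\theta|/2>t$. We call the two terms in (9) the *bias* and the *noise*.

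Put $\varepsilon_k=1/(b_kx_k)$ and $\rho_k=e^{-t_k^2/10}$. The definitions give $t_0^2\lesssim1+L/h$. For $k<K$ they also give

$$t_k^2\ge200\cdot4^k,\qquad x_k\ge4^k/2,\qquad b_k\le t_k^2,\qquad 64b_kx_k\le64\cdot4^{k^2}\le e^{t_k^2/20},\tag{10}$$

$$\varepsilon_k\le2^{-k^2}+\frac{CL}{ht_k^4}.\tag{11}$$

To see (11), note that either one of $b_k,x_k$ equals $2^{k^2}$, or else $b_k\ge t_k^2/2$ and $x_k\ge h/(6w_k)$.

#### 6.2.1. Two preparatory results

Fix a level $j\le J$, write $N=2^j\le2n$, and suppress $j$. Define

$$F(t)=\frac1N\#\{i:|\theta_i|\ge t\},\qquad V(t)=\frac1N\sum_i\min(\theta_i^2,t^2).$$

Call a scale $k<K$ *visible* if

$$x_kF(t_k)\ge C_0\Big\{\frac1{b_k}+(1+k)^{10}\,\frac{V(t_k)}{t_k^2}\Big\},\tag{12}$$

where $C_0\ge1$ is a sufficiently large absolute constant. Visibility depends on $\theta$ and not on the data.

**Lemma 2.** *If $k$ is visible, there is an event $\Omega_k$ determined by $y$, with $P(\Omega_k^c)\le C/(NF(t_k))$, on which a trial at scale $k$ succeeds with conditional probability at least $3/4$ given $y$.*

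*Proof.* Drop the subscript $k$, and write $F=F(t)$ and $V=V(t)$. Let

$$\Omega=\Big\{\#\{i:|y_i|\ge t\}\ge NF/4,\quad \sum_iz_i^4\le4N\Big\}.$$

If $|\theta_i|\ge t$, then $|y_i|\ge t$ with probability at least $1/2$. Chebyshev's inequality therefore gives the bound on $P(\Omega^c)$.

Condition on $y\in\Omega$. Draw the weights for all intervals in advance, and consider the exploration with both stopping rules removed. Let $m=\lceil12/F\rceil$.

With probability at least $1-e^{-3}>15/16$, some $u\le m$ has $|y_{I_u}|\ge t$. Given the indices, take the first such $u$. For each ancestor $G$ of $\{u\}$, the variable $S_G$ is centred normal with variance at least $t^2$. So $\{u\}$ is missed with probability at most $\sum_l\eta_l<1/16$.

Let $T$ be the number of explored intervals that meet $[1,m]$. These come first in the order of exploration. It remains to prove $ET\le x/8$, since then $P(T>x)\le1/8$.

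Split $S_G=S_G^\theta+S_G^z$ according to $y=\theta+z$, and let $G$ have depth $l$. Separating the event that some $|\theta_{I_u}|\ge t$ with $u\in G$, and using $F\le V/t^2$, we get

$$P(|S_G^\theta|\ge\eta_lt/2)\le|G|F+\frac{4|G|V}{\eta_l^2t^2}\le\frac{5|G|V}{\eta_l^2t^2}.$$

Also $E(S_G^z)^4=3E(\sum_{u\in G}z_{I_u}^2)^2\le12|G|^2$, so

$$P(|S_G^z|\ge\eta_lt/2)\le\frac{192|G|^2}{\eta_l^4t^4}.$$

At depth $l$ we have $|G|=b2^{-l}$. At most $m/|G|$ intervals of that depth lie within $[1,m]$, and at most one more meets it. Every explored interval is a root or a child of an interval that passed its test. Hence

$$ET\le\frac mb+1+2d+2m\sum_{l<d}\Big(\frac{5V}{\eta_l^2t^2}+\frac{192\,b2^{-l}}{\eta_l^4t^4}\Big)\le\frac CF\Big\{\frac1b+(1+d)^5\frac V{t^2}\Big\}.$$

The last step uses $b\le t^2$, $m\le13/F$ and $V/(Ft^2)\ge1$. Since $d\le k^2$, condition (12) gives $ET\le x/8$ when $C_0$ is large. ∎

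**Lemma 3.** *Let $N_k=\#\{i:|\theta_i|\ge t_k/2\}$. For every $\theta$ and every level $j\le J$,*

$$E\sum_i\min(\theta_i^2,\hat t^{\,2})\lesssim\sum_i\min(\theta_i^2,t_0^2)+\sum_{k<K}t_k^2\min(N_k,N\varepsilon_k)+L,\tag{13}$$

$$E\sum_iz_i^21\{|z_i|\ge\hat t/2\}\lesssim\sum_{k<K}\min(N_k,N\rho_k)+L^3.\tag{14}$$

*Proof.* Let $k_*$ be the first visible scale, or $K$ if there is none. We always have $V(t_{k+1})\le V(t_k)+3t_k^2F(t_k)$. For $k<k_*$ condition (12) fails, so by (10)

$$V(t_{k+1})\le\{1+6C_0(1+k)^{10}4^{-k}\}V(t_k)+3C_0t_k^2\min\{F(t_k),\varepsilon_k\}.$$

The infinite product of the factors multiplying $V(t_k)$ converges. Therefore

$$V(t_{k_*})\lesssim V(t_0)+\sum_{k<K}t_k^2\min\{F(t_k),\varepsilon_k\}.\tag{15}$$

If $k_*=K$, this proves (13), because $\hat t\le t_K$.

Suppose $k_*<K$, and condition on $y\in\Omega_{k_*}$. The trials are now independent. By Lemma 2 and Hoeffding's inequality, the pilot at scale $k_*$ fails with probability at most $\exp(-\sqrt{w_{k_*}}/8)$.

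At any scale $k$, the probability that $\hat k=k$ and the confirmation fails is at most $\exp(-\sqrt{w_k}/32)$. To see this, apply Hoeffding's inequality to the pilot if the success probability is at most $3/8$, and to the confirmation otherwise. Summing over $k\le k_*$ gives

$$P(\hat t>t_{k_*}\mid y)\le C/w_{k_*}.$$

Since $t_K^2=w_{k_*}t_{k_*}^2$, we have $V(t_K)\le w_{k_*}V(t_{k_*})$. Thus $E[V(\hat t)\mid y]\lesssim V(t_{k_*})$ on $\Omega_{k_*}$.

Outside $\Omega_{k_*}$ use $V(\hat t)\le V(t_{k_*})+t_K^2F(t_{k_*})$. By Lemma 2, the last term contributes $O(L)$ to $N\,EV(\hat t)$. With (15), this proves (13).

For (14), let $Z_k=\sum_iz_i^21\{|z_i|\ge t_k/2\}$. Then $EZ_k\lesssim N\rho_k$ and $EZ_k^2\le3N^2$. In particular $EZ_K\lesssim1$.

Let $k<K$. If $N\rho_k\le\max(N_k,L^2)$, then

$$EZ_k\lesssim\min(N_k,N\rho_k)+L^2.$$

Otherwise the count $Y=\#\{i:|y_i|\ge t_k\}$ is a sum of independent Bernoulli variables with mean at most $N_k+Ne^{-t_k^2/8}\le2N\rho_k$. Chernoff's bound gives $P(Y>4N\rho_k)\le e^{-2L^2/3}$.

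A trial can read only the first $b_kx_k$ sampled indices. When $Y\le4N\rho_k$, its success probability is therefore at most $4\rho_kb_kx_k$. By (10), the confirmation then succeeds with probability at most

$$2^{w_k}(4\rho_kb_kx_k)^{w_k/4}\le e^{-w_kt_k^2/80}=n^{-5/2}.$$

So in this case $P(\hat t=t_k)\lesssim n^{-2}$, and $E[Z_k1\{\hat t=t_k\}]\lesssim1$ by the Cauchy–Schwarz inequality. Summing over $k\le K\le L$ proves (14). ∎

#### 6.2.2. Summation over levels

Let $\theta$ lie in the rescaled body, and put $M_j=2^{js}\|\theta_{j\cdot}\|_p$, so that $\|(M_j)\|_q\le\bar M$. For $t>0$,

$$\sum_i\min(\theta_{j,i}^2,t^2)\le\begin{cases}\bar M^p2^{-jsp}t^{2-p},&p\le2,\\ \bar M^22^{-2j\alpha},&p\ge2.\end{cases}\tag{16}$$

The left side is also at most $2^jt^2$, and the two bounds cross at $2^j=(\bar M/t)^\omega$. Summing geometric series gives

$$\sum_{j,i}\min(\theta_{j,i}^2,t_0^2)\lesssim\bar M^\omega t_0^{2\gamma\kappa}\lesssim\bar M^\omega\Lambda_n(h)^\kappa.\tag{17}$$

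Write $N_{j,k}$ for the count $N_k$ on level $j$. For $p<\infty$ we have $N_{j,k}\le(2M_j/t_k)^p2^{-jsp}$. For $p=\infty$ the count vanishes unless $2^j\le(2\bar M/t_k)^\omega$. In both cases, summing geometric series shows that for every $\varepsilon>0$

$$\sum_jt_k^2\min(N_{j,k},2^j\varepsilon)\lesssim\bar M^\omega(\varepsilon t_k^{2\gamma})^\kappa.\tag{18}$$

*The noise.* Levels $j>J$ contribute at most $C\sum_j2^je^{-20j}\lesssim1$. By (14), (18) and (10), the total expected noise is at most of order

$$L^4+\bar M^\omega\sum_{k<K}(\rho_kt_k^{2\gamma})^\kappa\lesssim\bar M^\omega.\tag{19}$$

At $\theta=0$ the bias and all the counts $N_{j,k}$ vanish, so the rescaled risk is $O(L^4)$. This is the second assertion of the theorem.

*The bias.* By (16), levels $j>J$ contribute $O(Ln^{1-\alpha\min(p,2)})$. This is $O(\bar M^\omega)$, because $\bar M^\omega\asymp n^{1-\alpha\omega}$ and $\omega<\min(p,2)$.

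For $j\le J$ apply (13). Its first term is covered by (17), and its last term sums to $O(L^2)$. Split the middle term according to (11). By (18), the part with $2^{-k^2}$ is at most of order

$$\bar M^\omega t_0^{2\gamma\kappa}\sum_k(4^{k\gamma}2^{-k^2})^\kappa\lesssim\bar M^\omega\Lambda_n(h)^\kappa.$$

With $a=L/h$, it remains to bound

$$\Sigma=\sum_j\sum_{k<K}t_k^2\min(N_{j,k},\,2^jat_k^{-4}).$$

We may assume $K\ge1$, and then $a\le t_0^2\le t_0^4$. By (18),

$$\Sigma\lesssim\bar M^\omega\sum_{k<K}(at_k^{2\gamma-4})^\kappa.$$

If $\gamma<2$, this geometric sum has the order of its first term, which is at most $t_0^{2\gamma\kappa}$. If $\gamma>2$, it has the order of its last term, which is $O((L^{\gamma-1}/h)^\kappa)$. Both bounds suffice.

Finally let $\gamma=2$, so that $p<2$ and $2/p-1=2s$. The $(j,k)$ term of $\Sigma$ is at most a constant times $\min(X_{jk},Y_{jk})$, where

$$X_{jk}=M_j^p2^{-jsp}t_k^{2-p},\qquad Y_{jk}=a2^jt_k^{-2}.$$

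A direct calculation gives $X_{jk}^{1-\kappa}Y_{jk}^\kappa=M_j^\omega a^\kappa$, so this is their common value where they cross. For fixed $j$, the first increases geometrically in $k$ and the second decreases geometrically. Hence

$$\sum_k\min(X_{jk},Y_{jk})\lesssim M_j^\omega a^\kappa.\tag{20}$$

Now fix $k$ and replace $M_j$ by $\bar M$ in $X_{jk}$. The two expressions cross at the real number $j_k$ defined by $2^{j_kp/\omega}=\bar M^pt_k^{4-p}/a$, and

$$\min(X_{jk},Y_{jk})\le\bar M^\omega a^\kappa2^{-c|j-j_k|}.$$

The points $j_k$ lie in an interval of length $O(K)$. Let $\mathcal J$ be the set of levels within distance $K$ of that interval, so that $|\mathcal J|\lesssim K$. Levels outside $\mathcal J$ contribute at most $CK2^{-cK}\bar M^\omega a^\kappa\lesssim\bar M^\omega a^\kappa$. By (20) and the comparison of $\ell^\omega$ and $\ell^q$ norms, those in $\mathcal J$ contribute at most

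$$Ca^\kappa\sum_{j\in\mathcal J}M_j^\omega\lesssim a^\kappa\bar M^\omega K^{(1-\omega/q)_+}.$$

Since $K\le\log L$ and $(1-\omega/q)_+=\kappa\nu$, we obtain $\Sigma\lesssim\bar M^\omega(H_n/h)^\kappa$.

In every case the bias is $O(\bar M^\omega\Lambda_n(h)^\kappa)$. Combining this with (9) and (19), and dividing by $n$, completes the proof. ∎

### 6.3. Proof of Corollary 1

The lower bound is Theorem 1 with $\theta^\dagger=0$.

For the upper bound, choose $j'$ with $2^{j'}\asymp n^{1/(1+2\alpha')}$ and put $t'_j=\{200(j-j')_+\}^{1/2}$. These are deterministic thresholds of the type used by Delyon and Juditsky [10]. Their total expected noise in (9) is $O(2^{j'})$. By (16), their bias over $B'$ is also $O(2^{j'})$.

Apply hard thresholding at $\min(\hat t_j,t'_j)$. This rule belongs to $\mathcal E_{h_n}$. In (9), its bias is at most the smaller of the biases for $\hat t_j$ and $t_j'$, and its noise is at most the sum of the two noises.

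Over $B'$, use the bias bound for $t'_j$, and apply (19) with the parameters of $B'$. The rescaled risk is $O(n^{1/(1+2\alpha')})$, so the rule is rate-optimal there. Over $B$, use the bias bound for $\hat t_j$. Since $\alpha'>\alpha$, the rescaled risk is $O(n^{1/(1+2\alpha)}\Lambda_n(h_n)^\kappa)$.

Finally, $\Lambda_n(h_n)$ is bounded if and only if $h_n\gtrsim L+H_n$, and $L+H_n\asymp h_n^*$. ∎
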